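# A Square-Root Law for the Value of HARQ Feedback in Heavily Loaded Gaussian URLLC Downlinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Designs for Ultra Reliable Low Latency Communication (URLLC) charge an $L$-bit packet its Shannon cost plus a finite blocklength penalty of order $\sqrt L$, and use Hybrid Automatic Repeat Request (HARQ) to reduce that penalty. We show that at high load the optimal $\sqrt L$ term is negative. The setting is a multi-class Gaussian downlink with Poisson arrivals and a hard deadline longer than the feedback delay. Receivers have independent noises, know the arrival record and may listen to the whole band. Each returns at most $b$ feedback bits for its packet.

Suppose that $b/L\to0$ and that the failure probability satisfies $\delta=o(\sqrt{b/L})$ and $\log(1/\delta)=o(\sqrt{L/b})$. We prove that the minimum bandwidth in the high-load limit is $1-\Theta(\sqrt{b/L})$ times the bandwidth dictated by the no-feedback capacity region. One ACK/NACK bit per packet and one pooled retransmission attain this order for $b=1$. The converse holds at every load, for all codes and schedulers. The same arguments show that feedback of small rate $\rho$ raises the sum capacity of the symmetric Gaussian broadcast channel by $\Theta(\sqrt\rho)$, uniformly in the number $K\ge2$ of receivers.

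## I. Introduction

A URLLC downlink has to deliver each $L$-bit packet within $d$ seconds, failing with probability at most $\delta$. Anand and de Veciana [1] asked how much bandwidth a Base Station (BS) needs to do this for a given Poisson load, and which HARQ scheme minimizes it. They optimized over orthogonal allocations, in which each packet has its own resources and its receiver answers each transmission with one bit.

In their framework a single transmission costs about
$$
\frac{\ell}{C}+Q^{-1}(\delta)\sqrt{\frac{\ell V}{C^3}} \tag{1}
$$
channel uses. Here $\ell=L\log2$, $C$ and $V$ are the capacity and dispersion of the link [2], and $Q$ is the Gaussian tail function. Retransmissions shrink the second term, and the first is normally regarded as the floor.

This paper asks what the floor is when the amount of feedback is kept and every other design choice is free. For one class of users and one feedback bit per packet, under the conditions in the abstract, the answer is
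$$
\frac{\ell}{C}-\Theta\!\left(\sqrt{\frac{\ell V}{C^3}}\right). \tag{2}
$$

The saving comes from the fluctuations that cause the penalty in (1). Suppose each packet is sent with slightly fewer than $\ell/C$ channel uses. A receiver with favorable noise decodes anyway, and its packet has then cost less than the Shannon price. Conventional HARQ loses this saving when it repairs the other packets, because their receivers had unfavorable noise.

However, a packet that its own receiver heard badly was heard with ordinary quality by everybody else. If all failed packets are repaired together, each receiver's bad luck is diluted in the pool. The repair is then priced at ordinary quality, and part of the saving remains.

### A. Related Work

HARQ for URLLC has been optimized within various families of protocols, see e.g. [1], [4], [5]. On a single link, variable-length coding with feedback removes the square-root penalty, but does not beat capacity apart from a factor $1-\delta$ [3]. Encoding many downlink packets together also removes the penalty [6]. Without feedback, the limit for joint encoding is the superposition region of Bergmans [7]. Its second-order behavior is studied in [8].

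Feedback does not enlarge the capacity region of a physically degraded Gaussian broadcast channel [9]. With independent noises it does, as shown for perfect feedback in [10], [11] and for passive noisy feedback in [13]. The closest work on rate-limited feedback is that of Wu and Wigger [12]. They show that any positive feedback rate helps for a large class of channels with unequal receivers.

Running a scheme of fixed feedback rate for a small fraction of the time gives a gain proportional to the average feedback rate. In our setting that amounts to $O(1)$ channel uses per packet. We know of no earlier result that determines the order of the gain at small feedback rates. A capacity gain with infinite slope is known for encoder cooperation on multiple access channels [14].

Our scheme uses known ideas. Coding over overheard packets is standard for erasure broadcast channels [15], [16] and for network-coded HARQ under fading [17]. Doing so without knowing who overheard what is the subject of blind index coding [18]. Our retransmission is a form of Slepian–Wolf coding over a broadcast channel [19]. The new point is that channel dispersion can play the role of erasures or fading on a static Gaussian channel, and that the gain exceeds the loss from using short codewords.

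Our converse uses Borell's reverse hypercontractive inequality [20]. Smoothing a decoder with this inequality is due to Liu, van Handel and Verdú [21]. Liu and Özgür [22] applied the method to relay channels.

### B. Our Contributions

1. *A limit for all schemes:* In the Gaussian model of Sec. II, $b$ feedback bits per packet save at most a fraction $\delta+O(\sqrt{b/L}+b/L)$ of the no-feedback bandwidth. The bound is explicit and holds for every load, deadline and number of rounds (Theorem 1).

2. *A HARQ scheme that beats the no-feedback capacity:* It uses orthogonal first transmissions, ACK/NACK feedback and one pooled retransmission. Its gain is proved for long codewords and large batches. Undetected errors and the cost of announcing the ACK pattern are included (Proposition 1).

3. *The minimum bandwidth:* For any fixed class mix, in the high-load limit and for $b$ and $\delta$ in the range stated in the abstract, the optimal relative saving is $\Theta(\sqrt{b/L})$ (Theorem 2).

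4. *Broadcast capacity with little feedback:* For $K\ge2$ receivers with equal SINR and independent noises, feedback of small rate $\rho$ raises the sum capacity by $\Theta(\sqrt{V\rho})$, with absolute constants (Theorem 3).

The upper and lower bounds agree in order. Their constants differ.

### C. Organization

Sec. II gives the model and the converse. Sec. III describes the scheme. Sec. IV combines them, and Sec. V concludes. The proofs are in the appendices.

## II. Performance Analysis: Arbitrary Schemes

Logarithms are natural and channel uses are real. We write
$$
C(P)=\tfrac12\log(1+P),\qquad V(P)=\frac{P(P+2)}{2(1+P)^2},\qquad \ell=L\log 2 .
$$

### A. System Model

A band of $W$ Hz provides $N=2\kappa W$ channel uses per second, where $\kappa$ is the numerology constant of [1]. Packets arrive from time zero as a Poisson process of rate $\lambda$. Each independently belongs to class $c\in\{1,\dots,J\}$ with probability $\pi_c>0$. Let $\pi_{\min}=\min_c\pi_c$.

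Packet $k$ carries an independent uniform message $M_k\in\{0,1\}^L$ for its own receiver. If the packet is of class $c$, this receiver observes
$$
Y_{k,t}=X_t+Z_{k,t},\qquad Z_{k,t}\sim\mathcal N(0,1/P_c).
$$
The noises are independent over $k$ and $t$, and independent of the traffic. The input satisfies $\limsup_n n^{-1}\sum_{t\le n}\mathbb E X_t^2\le1$. Thus $P_c$ is the SINR of class $c$, and as in [1] it does not vary with $W$. We order the classes so that $0<P_1\le\dots\le P_J$.

**Assumption 1 (Control information and overhearing).** Arrival times and classes become known to all terminals as they occur. All terminals share a random seed that is independent of the traffic and the noises. A receiver may listen to the whole band.

**Assumption 2 (Finite feedback).** After its packet arrives, receiver $k$ sends a string $F_k$ of at most $b\ge1$ bits, computed causally from what it knows. Each bit reaches the BS without error after $f$ seconds. The sending instants are determined by the arrival record, the seed and earlier feedback bits, so timing carries no further information.

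The input $X_t$ may be any function of what the BS knows at time $t$. A scheme *supports* the load if, in each class, the long-run expected fraction of packets not correctly decoded within $d$ seconds is at most $\delta$.

**Definition 1.** Let $r(\lambda)$ be the infimum of $N/\lambda$ over all schemes that support the load. The minimum bandwidth is then $\lambda r(\lambda)/(2\kappa)$. The *high-load cost per packet* is
$$
r^*=\limsup_{\lambda\to\infty}r(\lambda).
$$

The high-load limit corresponds to the mean utilization dominated regime of [1].

### B. The No-Feedback Benchmark

Without feedback, class rates $R_1,\dots,R_J$ require power [7]
$$
\Psi(R_1,\dots,R_J)=\sum_{c=1}^J\frac{e^{2(R_1+\dots+R_c)}-e^{2(R_1+\dots+R_{c-1})}}{P_c}.
$$
With the convention $1/P_{J+1}=0$, summation by parts gives
$$
\Psi=\sum_{c=1}^J\Big(\frac1{P_c}-\frac1{P_{c+1}}\Big)e^{2(R_1+\dots+R_c)}-\frac1{P_1}.
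$$
Hence $\Psi$ is convex and increasing in each rate.

Put $\psi(x)=\Psi(\pi_1x,\dots,\pi_Jx)$, and define $\eta$ and $r_0$ by
$$
\psi(\eta)=1,\qquad r_0=\ell/\eta .
$$
Then $r_0$ is the Shannon cost per packet without feedback. For a single class of SINR $P$ we have $\eta=C(P)$ and $\psi'(\eta)=2(1+P)/P$.

### C. Effect of Finite Feedback

The following result is proved in Appendix A.

**Theorem 1.** Under Assumptions 1 and 2, for all $\lambda$, $L$, $b$, $d$, $f$ and $\delta$,
$$
r(\lambda)\ \ge\ r_0\left(1-\delta-\frac{3b}{\pi_{\min}L}-\gamma_+\sqrt{\frac bL}\right),
\qquad \gamma_+=\frac{2}{\sqrt{\eta\,\psi'(\eta)}} .
$$
The bound remains true if all feedback bits are revealed to all receivers and $F_k$ may depend on $M_k$.

*Remarks:* The last sentence covers the ideal error detection that HARQ models usually assume.

As an example, take one class at 10 dB with $L=256$, $b=1$ and $\delta=10^{-6}$. Then $r_0\approx148$, and no scheme can use fewer than 134 channel uses per packet.

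The proof rests on the fact that the feedback reveals at most $b$ bits about any one receiver's noise. Such a receiver can be replaced by a virtual one with fresh, slightly weaker noise. The virtual receivers give no feedback, so the classical converse applies to them.

## III. Performance Analysis: HARQ with a Pooled Retransmission

In this section we consider one batch of $K$ packets of a single class. We rescale so that the noise variance is 1 and the power is $P$, and write $C=C(P)$ and $V=V(P)$.

### A. The Scheme

Each packet consists of $b$ *segments* of $a$ bits. When $b=1$, a segment is a whole packet. Fix $z>0$ and $\epsilon\in(0,1)$. Let $n$ be the largest integer with
$$
nC+z\sqrt{nV}\le a\log2,
$$
and put $\sigma=\sqrt{nV}$. For $x,y\in\mathbb R^n$ define
$$
\iota(x,y)=nC+\frac{\|y\|^2}{2(1+P)}-\frac{\|y-x\|^2}{2}.
$$
This is the log-likelihood ratio of $\mathcal N(x,I)$ against $\mathcal N(0,(1+P)I)$ at $y$.

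**1) First transmission.** Each segment has its own $n$ channel uses and its own codebook of $2^a$ words. All codewords are drawn independently from $\mathcal N(0,PI)$ conditioned on $nP-1\le\|x\|^2\le nP$. Every receiver stores what it hears of every segment.

**2) Feedback.** For each of its own segments, a receiver sends ACK if some codeword $x$ satisfies
$$
\iota(x,y)\ge\tau:=a\log2+\log(n/\epsilon).
$$
It then takes a maximizing codeword as its estimate. Otherwise it sends NACK.

To size the retransmission, consider one segment with value $M$. Let $p(\cdot\,|\,y)$ be the posterior law of $M$ given the codebook and one output $y$. Let $Y$ be the output at the segment's own receiver and $Y'$ the output at another receiver. Define
$$
h_1=\mathbb E\big[-\mathbf 1_{\rm NACK}\log p(M|Y)\big],\qquad
h_\infty=\mathbb E\big[-\mathbf 1_{\rm NACK}\log p(M|Y')\big],
$$
$$
h_K=\frac1Kh_1+\Big(1-\frac1K\Big)h_\infty .
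$$

We also need protection against wrong ACKs. Let $t=\lfloor b/a\rfloor$. At most $2^b2^{2ta}\le2^{3b}$ packet values differ from a given value in at most $2t$ segments. Greedy coloring therefore assigns each packet value a $3b$-bit *label*, such that distinct values with the same label differ in more than $2t$ segments.

**3) Second transmission.** The BS sends one codeword of length $\lfloor Kb(h_K+6)/C\rfloor$ and power at most $P$ to all receivers. It carries:

- the $Kb$ feedback bits;
- the $K$ labels;
- a uniformly random hash, of $\lceil Kb(h_K+2)/\log 2\rceil$ bits, of the tuple of all NACKed segments.

**4) Decoding.** A receiver first decodes the second transmission. Using its own stored outputs, it lists the tuples of values for the NACKed segments whose product of posteriors is at least $e^{-Kb(h_K+1)}$. It selects the listed tuple with the right hash, and now has an estimate of each of its own segments. It outputs the packet value that has the right label and differs from this estimate in at most $t$ segments.

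### B. Finite Block Length Analysis

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put
$$
\mu(z)=z\Phi(z)+\varphi(z),\qquad
g_K(z)=z-\Big(\Phi(z)+\frac{1-\Phi(z)}K\Big)\mu(z).
$$
The following result is proved in Appendix B.

**Proposition 1.** Fix $z>0$. Let $a\to\infty$, with $P$ converging to a positive finite limit and $\log(1/\epsilon)=o(\sqrt a)$.

1. The two transmissions together use at most
$$
\frac{a\log2-\big(g_K(z)-o(1)\big)\sigma}{C}
$$
channel uses per segment. The $o(1)$ term is uniform in $K$ and $b$.

2. Each receiver fails with probability at most
$$
\Pr\{\mathrm{Bin}(b,\epsilon)>b/a\}+e_{K,b}.
$$
For each fixed, sufficiently large $a$, we have $e_{K,b}\to0$ as $Kb\to\infty$.

*Remarks:* The function $g_K$ increases with $K$. Direct evaluation gives
$$
g_2(1.5)>0.0217,\qquad g_\infty(1.1)>0.0898. \tag{3}
$$
So the scheme asymptotically spends fewer channel uses than the Shannon cost $a\log2/C$.

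To interpret $g_K$, let $G$ and $G'$ be independent standard normal variables that describe the luck of a segment's own receiver and of another receiver. The short first transmission saves $z\sigma$ nats. Repair at the owner's quality costs $\sigma\,\mathbb E(z-G)^+=\sigma\mu(z)$, which always exceeds $z\sigma$. Repair in a large pool costs only
$$
\sigma\,\mathbb E\big[\mathbf 1_{\{G<z\}}(z-G')^+\big]=\sigma\,\Phi(z)\mu(z).
$$
No receiver has to report anything about another receiver's packet.

## IV. Required Bandwidth and Capacity Scaling

### A. Minimum Bandwidth for URLLC Traffic

Let $P^*=e^{2\pi_J\eta}-1$. This is the SINR of the strongest class in the benchmark after it has cancelled the other classes' signals. Define
$$
\gamma_-=0.089\;\frac{2\pi_Je^{2\eta}}{P_J\,\psi'(\eta)}\sqrt{\frac{V(P^*)}{\pi_J\eta\log2}}\ >0 .
$$
Our main result is proved in Appendix C.

**Theorem 2.** Fix the SINRs, the class probabilities and $0\le f<d$, and let Assumptions 1 and 2 hold. Consider any sequence of triples $(L,b,\delta)$ with
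$$
b/L\to0,\qquad \delta=o\big(\sqrt{b/L}\big),\qquad \log(1/\delta)=o\big(\sqrt{L/b}\big).
$$
Then
$$
\big(\gamma_--o(1)\big)\sqrt{\frac bL}\ \le\ 1-\frac{r^*}{r_0}\ \le\ \big(\gamma_++o(1)\big)\sqrt{\frac bL}.
$$
The saving on the left is attained with one round of feedback. In particular, for a single class,
$$
r^*=\frac{\ell}{C}-\theta\sqrt{\frac{b\,\ell\,V}{C^3}},\qquad 0.089-o(1)\le\theta\le1.67+o(1).
$$

*Remarks:* The hypotheses hold, for example, when $b=1$ and $\delta=L^{-3}$. This gives (2). The upper restriction on $\delta$ is needed because discarding packets already saves a fraction of order $\delta$. The lower restriction lets the receivers detect their own decoding errors cheaply.

The theorem also identifies the multi-class URLLC capacity region to first order. In this regime it is the superposition region, for every feedback protocol with $o(L)$ bits per packet. The optimal spectral efficiency approaches that limit from above. Further feedback rounds, within the same budget of $b$ bits, can improve only the constant in the second-order term.

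### B. Broadcast Capacity with a Small Feedback Rate

Consider now the classical Gaussian broadcast channel with $K$ receivers, a common SINR $P$, independent noises and private messages. In a block of $m$ channel uses, receiver $k$ may send $b_k$ causal feedback bits on a fixed schedule, where $\sum_kb_k\le\rho m$. Let $S_K(\rho)$ be the sum capacity, in nats per channel use, under vanishing error probability. The next result is proved in Appendix D.

**Theorem 3.** For every $P>0$ there is $\rho_0>0$ such that, for all $K\ge2$ and $0<\rho\le\rho_0$,
$$
0.02\sqrt{V(P)\rho}\ \le\ S_K(\rho)-C(P)\ \le\ 1.7\sqrt{V(P)\rho}.
$$

*Remarks:* The sum capacity has infinite slope at $\rho=0$, even with two receivers. When feedback is scarce, each feedback bit buys on the order of $\rho^{-1/2}$ forward bits. Adding receivers changes only the constant.

## V. Conclusions

We determined the sign and order of the second term in the minimum bandwidth of a heavily loaded Gaussian URLLC downlink. Under the conditions of Theorem 2, $b$ feedback bits save $\Theta(\sqrt{bL})$ channel uses per packet relative to the no-feedback Shannon cost. ACK/NACK feedback and one pooled retransmission attain this order, and no scheme exceeds it.

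The converse applies at all packet sizes and loads. The achievability result is asymptotic and its constant is small, so we do not claim a gain for 32-byte packets. The exact constant remains open. So does the size of the gain when $\log(1/\delta)$ is comparable to or larger than $\sqrt{L/b}$.

## Appendix A: Proof of Theorem 1

We use the following case of Borell's inequality [20]. Let $0<p<1$ and $v>0$. Let $\xi\sim\mathcal N(0,(1-p)vI)$ and $\xi'\sim\mathcal N(0,pvI)$ be independent vectors in $\mathbb R^m$. For every measurable $g$ bounded between two positive constants,
$$
\mathbb E\log\mathbb E\big[g(\xi+\xi')\,\big|\,\xi\big]\ \ge\ \frac1p\log\mathbb E\big[g(\xi+\xi')^p\big]. \tag{4}
$$

**Lemma 1.** Let $\Omega$ be a finite-valued random variable, and let $M$, $F$ and $X\in\mathbb R^m$ be functions of $\Omega$. Let $Z\sim\mathcal N(0,vI)$ have any joint law with $\Omega$. For $s>1$, let $\xi\sim\mathcal N(0,(v/s)I)$ be independent of $\Omega$. Then
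$$
H(M\,|\,X+\xi,F)\ \le\ H(M\,|\,X+Z,F)+\frac{s}{s-1}\,I(Z;\Omega).
$$

*Proof.* Take $p=1-1/s$ and $\xi'$ as in (4). Let $q(\cdot\,|\,y,F)$ be the posterior of $M$ given $X+Z=y$ and $F$. Let $q_\alpha$ be its mixture with the uniform law, with weight $\alpha\in(0,1)$ on the latter. Put
$$
\tilde q(\cdot\,|\,y,F)=\mathbb E_{\xi'}\,q_\alpha(\cdot\,|\,y+\xi',F).
$$
This is a probability mass function, so
$$
H(M|X+\xi,F)\le-\mathbb E\log\tilde q(M|X+\xi,F).
$$

Condition on $\Omega=\omega$, which fixes $M$, $F$ and $X$. Let $\nu_\omega$ be the conditional law of $Z$, and let $g(u)=q_\alpha(M|X+u,F)$. Apply (4) and then the Donsker–Varadhan inequality:
$$
\mathbb E_\xi\log\tilde q(M|X+\xi,F)\ \ge\ \frac1p\log\mathbb E\,g(\xi+\xi')^p\ \ge\ \int\log g\,d\nu_\omega-\frac1pD\big(\nu_\omega\,\|\,\mathcal N(0,vI)\big).
$$
Now average over $\omega$. The divergence averages to $I(Z;\Omega)$. The integral averages to at least $\log(1-\alpha)-H(M|X+Z,F)$. Letting $\alpha\to0$ completes the proof. ∎

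The next lemma is the argument of Bergmans [7], in the form we need.

**Lemma 2.** Let $U_1,\dots,U_J$ be independent given $A$. Let $X\in\mathbb R^m$ be jointly distributed with them in any way, with $\mathbb E\|X\|^2\le m\bar p$. Let $\tilde Y_c=X+\xi_c$, where $\xi_c\sim\mathcal N(0,I/(sP_c))$ is independent of $(A,U_1,\dots,U_J,X)$. Then the numbers $R_c=I(U_c;\tilde Y_c|A)/m$ satisfy
$$
\Psi(R_1,\dots,R_J)\le s\bar p .
$$

*Proof.* Put $v_c=1/(sP_c)$ and $w_{J+1}=0$. Define $w_1,\dots,w_J$ by
$$
2\pi e\,(w_c+v_c)=\exp\Big(\tfrac2m\,h(\tilde Y_c\,|\,U_1,\dots,U_{c-1},A)\Big).
$$
The Gaussian maximum entropy bound gives $w_1\le\bar p$. We also have
$$
\exp\Big(\tfrac2m\,h(\tilde Y_c\,|\,U_1,\dots,U_c,A)\Big)\ge2\pi e\,(w_{c+1}+v_c).
$$
For $c=J$ this follows by conditioning on $X$. For $c<J$ it is the conditional entropy power inequality, since $\tilde Y_c$ is distributed as $\tilde Y_{c+1}$ plus independent Gaussian noise of variance $v_c-v_{c+1}$.

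By conditional independence, $mR_c\le I(U_c;\tilde Y_c|U_1,\dots,U_{c-1},A)$. Therefore
$$
w_c\ge e^{2R_c}w_{c+1}+(e^{2R_c}-1)v_c .
$$
Iterating from $c=J$ down to $c=1$ gives $w_1\ge\Psi(R_1,\dots,R_J)/s$. ∎

We now prove the theorem. Fix a scheme that supports the load, and put $r=N/\lambda$ and $\beta=b\log2$. Fix $s>1$.

Consider the interval $[0,T]$, which contains $m=NT+O(1)$ channel uses. Let $A$ consist of the seed and the arrival record. Let $\mathbf M$ and $\mathbf F$ list the messages and the feedback sent by time $T$, for the packets that have arrived by then. Pad each $F_k$ with zeros to length $b$. Given $A$, the input vector $X$ is a function of $\Omega=(\mathbf M,\mathbf F)$.

*Step 1: The feedback says little about each noise.* Condition on a value of $A$. Suppose we know $\mathbf M$, the string $F_k$, and the noises $\mathbf Z_{-k}$ of all other receivers. By induction over time, we can then reconstruct every input and every other feedback bit. Since $Z_k$ is independent of $(\mathbf M,\mathbf Z_{-k})$,
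$$
I(Z_k;\Omega)\le I(Z_k;\mathbf M,\mathbf Z_{-k},F_k)=I(Z_k;F_k\,|\,\mathbf M,\mathbf Z_{-k})\le\beta. \tag{5}
$$

*Step 2: Replace each receiver by a virtual one.* Keep the conditioning, and define $\tilde Y_c$ as in Lemma 2. Let $\varepsilon_k$ be the conditional failure probability of packet $k$. Set $\varepsilon_k=1$ if its deadline falls after $T$. For a packet of class $c$, Lemma 1, (5) and Fano's inequality give
$$
H(M_k\,|\,\tilde Y_c,\mathbf F)\le\log2+\varepsilon_k\ell+\beta+\frac{\beta}{s-1}. \tag{6}
$$

*Step 3: Sum over the packets.* Let $U_c$ list the class $c$ messages. We have $H(U_c|A)=\pi_c\lambda T\ell$ and $H(\mathbf F|A)\le\lambda T\beta$. Moreover,
$$
I(U_c;\tilde Y_c|A)\ge H(U_c|A)-H(\mathbf F|A)-H(U_c|\tilde Y_c,\mathbf F,A).
$$
Bound the last term by summing (6) over class $c$ and averaging over $A$. The expected sum of the $\varepsilon_k$ in class $c$ is at most $\delta\pi_c\lambda T+o(T)$. Also $\log2+\beta+\beta/\pi_c\le3\beta/\pi_{\min}$. Hence
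$$
\liminf_{T\to\infty}\frac{I(U_c;\tilde Y_c|A)}m\ge\pi_cx,
\qquad x:=\frac1r\Big((1-\delta)\ell-\frac{3\beta}{\pi_{\min}}-\frac\beta{s-1}\Big).
$$

*Step 4: Optimize over $s$.* If $x>0$, Lemma 2 and the monotonicity and continuity of $\Psi$ give $\psi(x)\le s$. Convexity gives $\psi(x)\ge1+\psi'(\eta)(x-\eta)$. Thus
$$
x\le\eta+\frac{s-1}{\psi'(\eta)},
$$
and this also holds trivially if $x\le0$. Choosing $s-1=\sqrt{\beta\psi'(\eta)/r}$ yields
$$
(1-\delta)\ell-\frac{3\beta}{\pi_{\min}}\le r\eta+2\sqrt{\frac{r\beta}{\psi'(\eta)}} .
$$
If $r\ge r_0$, there is nothing to prove. Otherwise replace $r$ by $r_0$ under the square root and divide by $\ell=r_0\eta$. Since $\beta/\ell=b/L$, the stated bound follows.

The argument gave $\mathbf F$ to every decoder, and (5) allows $F_k$ to depend on $M_k$. This proves the last sentence of the theorem. ∎

## Appendix B: Proof of Proposition 1

By the choice of $n$, we have $a\log2=nC+z\sigma+O(1)$, and $\sigma$ has order $\sqrt a$. The hypothesis on $\epsilon$ then gives $(\tau-nC)/\sigma\to z$.

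*Step 1: Competing codewords.* By Stirling's formula for the chi-square density, a vector drawn from $\mathcal N(0,PI)$ satisfies $nP-1\le\|x\|^2\le nP$ with probability of order $n^{-1/2}$. This is at least $1/n$ for large $n$.

Under the unconditioned Gaussian law, $e^{\iota(x,y)}$ has mean one for every $y$. A codeword $\bar X$ from our ensemble therefore satisfies
$$
\mathbb E\,e^{\iota(\bar X,y)}\le n\quad\text{for all }y. \tag{7}
$$
A wrong ACK requires a codeword that was not sent to reach the threshold. By (7) and Markov's inequality, this has probability at most $2^ane^{-\tau}=\epsilon$.

*Step 2: The transmitted codeword.* Let $X$ be the codeword sent. Put $\iota=\iota(X,Y)$ and $\iota'=\iota(X,Y')$. Writing $Y=X+Z$,
$$
\iota=nC+\frac{\|X\|^2+2\langle X,Z\rangle-P\|Z\|^2}{2(1+P)} .
$$
Given $X$, this has mean $nC+O(1)$ and variance $nV+O(1)$.

By rotational invariance we may take all coordinates of $X$ to be equal. Then $\iota$ is a sum of $n$ independent, identically distributed terms with uniformly bounded third moments. The central limit theorem therefore applies uniformly over the shell. Given $X$, the variables $\iota$ and $\iota'$ are independent. It follows that
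$$
\Big(\frac{\iota-nC}\sigma,\ \frac{\iota'-nC}\sigma\Big)\Rightarrow(G,G'), \tag{8}
$$
where $G$ and $G'$ are independent standard normal variables. The second moments on the left are bounded.

*Step 3: The cost of repair.* Write $x(j)$ for the codeword of value $j$. We have
$$
-\log p(M|Y')=\log\Big(1+\sum_{j\ne M}e^{\iota(x(j),Y')-\iota'}\Big).
$$
Condition on $(M,X,Y,Y')$ and average over the other codewords. By Jensen's inequality and (7), the result is at most
$$
\log\big(1+n2^ae^{-\iota'}\big)\le(a\log2-\iota')^++\log(2n).
$$
A NACK implies $\iota<\tau$, and this event is determined by $(X,Y)$. Therefore
$$
h_\infty\le\mathbb E\big[\mathbf 1_{\{\iota<\tau\}}(a\log2-\iota')^+\big]+\log(2n).
$$
The same argument with $Y$ in place of $Y'$ gives
$$
h_1\le\mathbb E(a\log2-\iota)^++\log(2n).
$$
Now use (8), uniform integrability and the identity $\mathbb E(z-G)^+=\mu(z)$. We obtain
$$
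h_\infty\le\big(\Phi(z)\mu(z)+o(1)\big)\sigma,\qquad h_1\le\big(\mu(z)+o(1)\big)\sigma .
$$
These estimates concern a single segment, so they do not involve $K$ or $b$. Together they give $h_K\le(z-g_K(z)+o(1))\sigma$.

The scheme uses at most $n+(h_K+6)/C$ channel uses per segment. Substituting $nC\le a\log2-z\sigma$ proves part 1.

*Step 4: Decoding errors.* Fix $a$ and a receiver, and let $Kb\to\infty$. The receiver can fail in four ways.

(i) *The second transmission is decoded wrongly.* Its payload is at most $Kb(h_K+2+5\log2)<Kb(h_K+5.5)$ nats. Since $h_K$ is bounded for fixed $a$, its rate stays below $C$ by a fixed margin. The Gaussian channel coding theorem supplies codes whose maximal error probability tends to zero.

(ii) *The true tuple is not on the list.* Minus the logarithm of its product of posteriors is a sum of $Kb$ independent terms, one for each segment. Of these, $b$ have mean $h_1$ and the rest have mean $h_\infty$, so the sum has mean $Kbh_K$. The variances are bounded in terms of $a$ alone, because $u\log^2u$ is bounded on $[0,1]$. By Chebyshev's inequality, the sum exceeds $Kb(h_K+1)$ with probability $O(1/(Kb))$.

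(iii) *Another listed tuple has the same hash.* The list has at most $e^{Kb(h_K+1)}$ members and is independent of the hash function. This event therefore has probability at most $e^{-Kb}$.

(iv) *More than $t$ of the receiver's own segments were wrongly acknowledged.* The segments are independent. By Step 1, this has probability at most $\Pr\{\mathrm{Bin}(b,\epsilon)>b/a\}$.

Outside these events, the true packet is within $t$ segments of the estimate. Any other value within $t$ segments of the estimate is within $2t$ segments of the true packet, and so has a different label. The output is therefore correct, which proves part 2. ∎

## Appendix C: Proof of Theorem 2

The upper bound on the saving follows from Theorem 1, since $\delta$ and $b/L$ are both $o(\sqrt{b/L})$.

For the lower bound, class $J$ uses the scheme of Sec. III. The other classes use Gaussian codes superposed on it.

*Step 1: Powers.* Put
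$$
\omega=0.089\sqrt{\frac{b\,V(P^*)}{\ell\,C(P^*)}},
$$
which tends to zero. Define $x$ by
$$
\Psi\big(\pi_1x,\dots,\pi_{J-1}x,(1-\omega)\pi_Jx\big)=1 .
$$
At the point $(\pi_1\eta,\dots,\pi_J\eta)$, the derivative of $\Psi$ in its last argument is $2e^{2\eta}/P_J$. Also $C(P^*)=\pi_J\eta$. The implicit function theorem gives
$$
1-\frac\eta x=\frac{2\pi_Je^{2\eta}}{P_J\psi'(\eta)}\,\omega+o(\omega)=\big(\gamma_-+o(1)\big)\sqrt{b/L}. \tag{9}
$$
It therefore suffices to prove $r^*\le\ell/x$ far enough along the sequence.

Choose powers $\alpha_J,\alpha_{J-1},\dots,\alpha_1$ successively so that
$$
C(\alpha_JP_J)=(1-\omega)\pi_Jx,\qquad C(\alpha_c/\nu_c)=\pi_cx\quad(c<J),
$$
where $\nu_c=1/P_c+\sum_{j>c}\alpha_j$. By the definitions of $\Psi$ and $x$, these powers sum to one. Moreover, $P:=\alpha_JP_J$ tends to $P^*$.

*Step 2: Parameters for class $J$.* Take $a=\lceil L/b\rceil$, $z=1.1$ and $\epsilon=\delta/(2a)$. Pad each packet to $ab\le L+b$ bits with random bits. The hypotheses of Proposition 1 hold, and
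$$
b\sigma=(1+o(1))\sqrt{b\,\ell\,V(P^*)/C(P^*)} .
$$
By (3), $g_K(1.1)>0.0895$ for all $K$ above an absolute constant. The padding costs $O(b)=o(\sqrt{b\ell})$ nats. For such $K$, and far enough along the sequence, a class $J$ packet therefore needs at most
$$
\frac{(1-\omega)\ell}{C(P)}=\frac{\ell}{\pi_Jx} \tag{10}
$$
channel uses. Markov's inequality gives $\Pr\{\mathrm{Bin}(b,\epsilon)>b/a\}\le a\epsilon=\delta/2$.

From now on, fix such a triple $(L,b,\delta)$. Fix any $r>\ell/x$, set $N=\lambda r$, and let $\lambda\to\infty$.

*Step 3: Batches and deadlines.* Choose $\zeta>0$ with $(1+\zeta)\ell/x<r$. Divide time into frames of length $T_0=(d-f)/3$.

From the class $c$ arrivals of each frame, form a batch of exactly $K_c=\lceil(1+\zeta)\pi_c\lambda T_0\rceil$ packets. Excess packets are dropped. Empty places are filled with dummy packets, whose receivers the BS simulates. By the law of large numbers for Poisson variables, the dropped fraction tends to zero.

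Split each frame into a first part of $K_Jbn$ channel uses and a second part containing the rest. By (10), for large $\lambda$ the second part is long enough for the pooled retransmission. Both lengths grow linearly in $\lambda$.

The class $J$ batch of frame $i$ has its first transmission in the first part of frame $i+1$. Its second transmission is in the second part of frame $i+1+\lceil f/T_0\rceil$. The feedback arrives in time, and every packet's delay is at most
$$
(\lceil f/T_0\rceil+2)T_0\le f+3T_0=d .
$$

For $c<J$, the bits of the batch of frame $i$ are divided between the two parts of frame $i+1$, in proportion to their lengths. Each part uses a fresh codebook with independent $\mathcal N(0,\alpha_c)$ entries. Its rate tends to
$$
(1+\zeta)\pi_c\ell/r<\pi_cx=C(\alpha_c/\nu_c).
$$
The BS transmits the sum of all layers. The Gaussian layers are centered and independent of one another and of the class $J$ signal, so the power constraint holds.

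*Step 4: Successive cancellation.* A receiver of class $c'$ decodes and subtracts the Gaussian layers $c\le c'$ in increasing order. The interference is not Gaussian, but the usual argument for Gaussian codebooks [23] applies, as follows.

Consider layer $c$ in a part of length $m$, after the earlier layers have been removed. The receiver has $y=X^{(c)}+u+Z$. Here $u$ is the class $J$ signal, and $Z$ is the Gaussian sum of the remaining layers and the noise. The vector $u$ is independent of $Z$ and of the layer $c$ codebook, and $\|u\|^2\le m\alpha_J$. Thus $w:=\|u\|^2/m+\operatorname{Var}(Z_1)\le\nu_c$.

Score each codeword $v$ by
$$
mC(\alpha_c/\nu_c)+\frac{\|y\|^2}{2(\alpha_c+\nu_c)}-\frac{\|y-v\|^2}{2\nu_c}.
$$
Given $u$, the score of the true codeword, divided by $m$, concentrates exponentially around
$$
C(\alpha_c/\nu_c)+\frac{\alpha_c+w}{2(\alpha_c+\nu_c)}-\frac w{2\nu_c}\ \ge\ C(\alpha_c/\nu_c).
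$$
For any other codeword, the exponential of the score has conditional mean one given $y$. Choose a threshold for the normalized score strictly between the code rate and $C(\alpha_c/\nu_c)$. The resulting error probability is exponentially small in $m$, and hence in $\lambda$.

A batch has $O(\lambda)$ receivers. With probability tending to one, all of them therefore decode their Gaussian layers correctly. On that event, the class $J$ receivers see exactly the channel of Sec. III, with SINR $P$.

By Proposition 1, the failure fraction in each class is at most $\delta/2+o(1)$ as $\lambda\to\infty$. Hence $r^*\le r$. Letting $r\downarrow\ell/x$ and using (9) proves the lower bound.

*Step 5: One class.* For $J=1$ we have $P^*=P_1$, and we write $P$ for this value. Substituting $\eta=C$ and $\psi'(\eta)=2(1+P)/P$ turns $\gamma_-$ into the lower bound $0.089$ for $\theta$. It turns $\gamma_+$ into the upper bound
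$$
\sqrt{\frac{2P\log2}{(1+P)V}}=2\sqrt{\frac{(1+P)\log2}{2+P}}<1.67. \tag{11}
$$
∎

## Appendix D: Proof of Theorem 3

*Converse.* Take a sequence of codes of length $m\to\infty$ with vanishing error probability. Fix $s>1$, and let $\tilde Y$ be a virtual output with fresh noise and SINR $sP$.

The argument for (5) gives $I(Z_k;\mathbf M,\mathbf F)\le b_k\log2$. Lemma 1 and Fano's inequality then yield
$$
\begin{aligned}
H(\mathbf M)&\le I(\mathbf M;\tilde Y)+H(\mathbf F)+\sum_kH(M_k|\tilde Y,\mathbf F)\\
&\le mC(sP)+m\rho\log2\,\Big(2+\frac1{s-1}\Big)+o(m).
\end{aligned}
$$
By concavity, $C(sP)\le C(P)+(s-1)P/(2(1+P))$. Optimizing over $s$ and using (11),
$$
S_K(\rho)-C\le2\rho\log2+\sqrt{\frac{2P\rho\log2}{1+P}}\le2\rho\log2+1.67\sqrt{V\rho}.
$$
This is at most $1.7\sqrt{V\rho}$ when $\rho$ is below a threshold that depends only on $P$.

*Achievability.* Use the scheme of Sec. III with $z=1.5$ and $\epsilon=1/(2a)$. Let $a$ be the smallest integer for which $n\ge1/\rho$. Then $n\rho\to1$ as $\rho\to0$. There is one feedback bit per segment, so the feedback rate is at most $1/n\le\rho$.

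Keep $a$ and $K$ fixed and let $b\to\infty$. The binomial tail in Proposition 1 tends to zero because $\epsilon<1/a$. The probability that any of the $K$ receivers fails therefore tends to zero. Every codeword meets the power constraint, so we may fix a good realization of the codebooks and the hash.

By part 1 of Proposition 1 and $g_K\ge g_2$, the sum rate is at least
$$
\frac{C\,a\log2}{a\log2-(g_2(1.5)-o(1))\sigma}\ \ge\ C+\big(g_2(1.5)-o(1)\big)\frac{C\sigma}{a\log2}.
$$
Here $o(1)$ refers to $\rho\to0$ and is uniform in $K$. Finally,
$$
\frac{C\sigma}{a\log2}=(1+o(1))\sqrt{V/n}=(1+o(1))\sqrt{V\rho}.
$$
By (3), the gain is at least $0.02\sqrt{V\rho}$ for all sufficiently small $\rho$. ∎
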